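\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,mathrsfs,xspace,tcolorbox}
\usepackage{hyperref}

\newcommand{\cffa}{{\sc CFFA}\xspace}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcomm\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\util}{{\rm u}}
\newcommand{\cut}{{\sf cut}}
\newcommand{\vol}{{\sf vol}}
\newcommand{\skw}{{\sf skew}}
\newtheorem{clm}{Claim}
\newtheorem{obs}{Observation}

\begin{document}
\title{How fast can volunteers be assigned to tasks compatibly?\\
A randomized $2^{m-\Omega(m^{1/120})}$ algorithm for any number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How fast can volunteers be assigned to tasks compatibly?}
\institute{}
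\maketitle

\begin{abstract}
In {\sc Conflict free Fair Allocation}, $m$ jobs are to be distributed among $n$ agents so that every agent receives an independent set of a conflict graph that is worth at least a given target to her. Gupta, Jain and Saurabh solved the problem in time $2^m$, up to a polynomial factor. We give a randomized algorithm with one-sided error whose running time is $2^{m-\Omega(m^{1/120})}$, up to a polynomial factor. The number of agents and the conflict graph are arbitrary, and the additive utilities are given in binary. As a supplement, assuming a recently announced subexponential algorithm for {\sc Set Partitioning} with sets of bounded size, we show that for every fixed bundle size the dependence on $n$ in their fixed-parameter algorithm can be lowered, with randomization, to $2^{\varepsilon n}$ for every $\varepsilon>0$.
\keywords{Conflict free allocation \and fair allocation \and exact exponential algorithms \and subset convolution.}
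\end{abstract}

\section{Introduction}

A coordinator has a list of tasks and a pool of volunteers. Some pairs of tasks cannot go to the same person, and each volunteer values the tasks in her own way. Can everybody be given a compatible set of tasks that she finds sufficiently rewarding? The question combines two classical difficulties: keeping conflicting tasks apart is a colouring problem, and meeting every target is a number partitioning problem. Formally, it reads as follows.

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black]
{\sc Conflict free Fair Allocation} (\cffa)\\
{\bf Input:} A set $\A$ of $n$ agents, a set $\I$ of $m$ jobs, utilities $\util_a\colon\I\to\mathbb{Z}_{\ge0}$ for $a\in\A$, an integer $\eta\ge1$, and a {\em conflict graph} $\Hc$ on $\I$.\\
{\bf Question:} Are there pairwise disjoint {\em bundles} $\phi(a)\subseteq\I$, $a\in\A$, such that each $\phi(a)$ is {\em feasible} for $a$, that is, independent in $\Hc$ with $\sum_{v\in\phi(a)}\util_a(v)\ge\eta$?
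\end{tcolorbox}

Chiarelli et al.~\cite{chiarelli} studied the classical complexity of this problem. Gupta, Jain and Saurabh~\cite{gjs} studied its parameterized complexity, a line continued in~\cite{bandopadhyay}, and gave a deterministic $\Os(2^m)$ algorithm. Here $\Os$ hides a polynomial in the input size. We know of no better published bound for unrestricted instances.

More is known about related problems. Time $\Os((2-\varepsilon_n)^m)$ is achievable for {\sc Bin Packing} with a fixed number $n$ of bins~\cite{npsw}, and for colouring with a fixed number $n$ of colours~\cite{pratt}; see~\cite{zamir} for five and six colours. Following the announced refutation of the Exponential Time Hypothesis, subexponential algorithms were given for {\sc Set Cover} with small sets~\cite{cmz,kkn}, and for sparse constraint satisfaction with small weights~\cite{gaspers}. These results do not cover many large bundles with utilities in binary. For {\sc Bin Packing} with any number of bins there is a conditional algorithm based on the rank of the three-way partition tensor~\cite{dhar}. However, a lower bound of Liu, reported in~\cite{cmz}, limits the gain from the rank of the balanced tensor to a polynomial factor.

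\subsection{Our Results and Methods}

Our main result improves the $\Os(2^m)$ bound of~\cite{gjs} on all instances.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that solves \cffa in time $\Os(2^{m-\Omega(m^{1/120})})$. It rejects every no-instance and accepts every yes-instance with probability at least $2/3$.
\end{theorem}

The hidden constants are absolute. We have not optimized the exponent $1/120$, and we do not obtain time $\Os((2-\varepsilon)^m)$. Like the algorithm of~\cite{gjs}, ours uses exponential space.

\smallskip\noindent{\bf Overview of Theorem~\ref{thm:main}.}
If all bundles of a solution are small, a determinant argument of Bj\"orklund~\cite{bjorklund} applies (Section~\ref{sec:tools}). Otherwise there are two possibilities.

The first is that a few large bundles make up half of the jobs, or a single bundle makes up more (Section~\ref{sec:half}). If $\Hc$ has a large matching, then the union of such bundles lies in a small known family, which suffices by an idea of Nederlof~\cite{nederlof}. If not, we sample a set close to this union and correct it by meet-in-the-middle. This is an instance of the representation technique~\cite{hgj}.

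The second is that the jobs split into a bundle $C$ and two unions of bundles, all noticeably smaller than $m/2$ (Section~\ref{sec:three}). Here our main tool evaluates many three-way partition sums faster than one by one when they share the factor that describes $C$. Its proof fits an inner product into spare room, in the spirit of~\cite{schonhage,almanli}. We create such sharing in two ways. If the utility function of the owner of $C$ has many subset sums, then a random labelling replaces part of the disjointness test. If it has few subset sums and $\Hc$ has many vertices of low degree, then many inclusion--exclusion terms share the factor for $C$. In the remaining case almost all degrees are high, and a maximum cut between the bundles again lies in a small known family.

The distinction between few and many subset sums is from Nederlof et al.~\cite{npsw}. The use of low-degree vertices in inclusion--exclusion, and of containers for high degrees, is from Zamir~\cite{zamir,zamircontainers}. We prove the versions that we need. Theorem~\ref{thm:main} does not depend on the recent subexponential algorithms.

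\smallskip\noindent{\bf Bounded bundle size.}
Let $\mathcal G$ be a hereditary graph class. In $\mathcal G$-{\sc Sb-CFFA} we have $\Hc\in\mathcal G$ and bundles must have size at most $s$. In $\mathcal G$-{\sc Sb-MWIS} we ask whether a vertex-weighted graph in $\mathcal G$ has an independent set of size at most $k$ that reaches a given weight. By~\cite{gjs}, the former is {\sf FPT} in $n+s$ exactly when the latter is {\sf FPT} in $k$, and the algorithm there has the factor $(3e)^{ns}$. As a supplement we record a short consequence of the following result of Chen, Mao and Zhang, which rests on the recently announced subexponential algorithms for SAT.

\begin{proposition}[{\cite[Theorem 1.3(i) and Section 7]{cmz}}]\label{prop:cmz}
For every fixed $w$, given a family of sets of size at most $w$ over $N$ elements, one can decide in time $\Os(2^{o(N)})$ whether some subfamily partitions the elements.
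\end{proposition}

\begin{theorem}\label{thm:fpt}
Assume Proposition~\ref{prop:cmz}. Let $\mathcal G$ be hereditary and let $\mathcal G$-{\sc Sb-MWIS} be {\sf FPT} in $k$. For all fixed $s$ and $\varepsilon>0$, an instance $\mathscr J$ of $\mathcal G$-{\sc Sb-CFFA} can be solved with one-sided error in time $\Oh(2^{\varepsilon n}|\mathscr J|^c)$, where $c$ depends only on $\mathcal G$.
\end{theorem}

\section{\cffa: Basic tools and the sizes of the bundles}\label{sec:tools}

Logarithms are binary. We write $\overline X=\I\setminus X$ and $w(X)=\sum_{v\in X}w(v)$. We may assume that $\A=[n]$ with $n\le m$, and that $m$ exceeds a sufficiently large absolute constant. Put
\[
\gamma=m^{-1/120},\qquad \beta=\gamma^{10},\qquad \beta'=3\beta/\gamma .
\]
Thus $\gamma\log m=o(1)$. By Hoeffding's inequality~\cite{hoeffding}, at most $2^me^{-2x^2m}$ sets of jobs have size at most $(1/2-x)m$, for $x\ge0$.

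The algorithm runs several {\em tests} and accepts if one of them does. A test never accepts a no-instance. It {\em succeeds} if it accepts with probability at least an absolute positive constant. To {\em guess} a value means to try all possibilities.

For the analysis, fix a solution of a yes-instance. Its {\em parts} are its bundles and the singletons of its unassigned jobs, so the parts are independent sets that partition $\I$. The {\em owners} of a union of parts are the agents whose bundles it contains. A set $X$ {\em serves} $T\subseteq\A$ if the agents of $T$ have disjoint feasible sets inside $X$. Let $\T$ be the family of sets of agents that differ from an initial segment of $[n]$, possibly empty, in at most $2/\gamma$ agents. Then $|\T|=2^{\Oh(\gamma^{-1}\log m)}$.

For a family $\X$, let ${\downarrow}\X$ consist of all subsets of its members. The next lemma is standard; see~\cite{bhkk,nederlof}.

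\begin{lemma}\label{lem:table}
Given a list $\X$ and $T\subseteq\A$, we can find all members of ${\downarrow}\X$ that serve $T$ in time $\Os(|{\downarrow}\X|)$. Hence, in time $\Os(|{\downarrow}\X|+|{\downarrow}\{\overline X:X\in\X\}|)$, we can decide whether some $X\in\X$ serves $T$ while $\overline X$ serves $\A\setminus T$.
\end{lemma}
\begin{proof}
List ${\downarrow}\X$ by deleting one job at a time. Take the subset convolution of the constant function $1$ with the indicator functions of the feasible sets of the agents in $T$. It is positive exactly on the sets that serve $T$. The ranked zeta and M\"obius transforms~\cite{bhkk} obtain each value at a set from polynomially many values at its subsets, so they can be run on ${\downarrow}\X$ alone. \qed
\end{proof}

\begin{lemma}\label{lem:small}
There is a test with running time $\Os(2^{m-\Omega(1/\gamma)})$ that succeeds if all bundles have size at most $\gamma m$.
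\end{lemma}
\begin{proof}
Choose a random set $R$ of $p=\lfloor1/(4\gamma)\rfloor$ jobs, one job at a time. At each step the parts already hit contain at most $m/4$ jobs. So $R$ meets every part at most once with probability at least $(3/4)^p$.

Let $V=\I\setminus R$, and add $p$ dummy agents for whom every set is feasible. Consider square matrices whose rows are the $n+p$ agents and whose columns are the jobs of $R$ and $n$ blanks. Introduce a variable $x_{a,v,S}$ for every agent $a$, column $v$ and $S\subseteq V$ such that $S\cup\{v\}$ (or $S$, if $v$ is blank) is feasible for $a$. For $Y\subseteq V$ let $M_Y[a,v]=\sum_{S\subseteq Y}x_{a,v,S}z^{|S|}$. By inclusion--exclusion,
\[
\sum_{Y\subseteq V}(-1)^{|V\setminus Y|}\,[z^{|V|}]\det M_Y
\]
has one term for each bijection from agents to columns together with a choice of sets $S$ that partition $V$. These terms are distinct monomials. So the polynomial is zero on a no-instance. It is nonzero if $R$ meets every part at most once, because the dummy agents can take the unassigned jobs.

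Its degree is at most $2m$. Evaluation at random integers from $[4m]$ takes time $\Os(2^{m-p})$ and, by the Schwartz--Zippel lemma, detects a nonzero polynomial with probability at least $1/2$. We repeat $\lceil(4/3)^p\rceil$ times, in total time $\Os(2^m(2/3)^p)$. \qed
\end{proof}

The next lemma classifies the remaining solutions.

\begin{lemma}\label{lem:profile}
Let $S_1$ be a largest bundle, and suppose that $|S_1|\ge\gamma m$. Then one of the following holds.
\begin{enumerate}
\item[(i)] $|S_1|\ge(1/2-\beta)m$.
\item[(ii)] For some $1\le k\le1/\gamma$ there are $2k$ bundles, each of size at least $\gamma m/2$, such that the total size of any $k$ of them is within $\beta'm$ of $m/2$.
\item[(iii)] There is a partition $\I=A\sqcup B\sqcup S_1$ into unions of parts, each of size at most $(1/2-\beta)m$, such that the set of owners of $A$ is in $\T$.
\end{enumerate}
\end{lemma}
\begin{proof}
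Measure sizes as fractions of $m$, and let $\alpha$ be the size of $S_1$. Suppose that (i) and (iii) fail. Call a part {\em big} if its size exceeds $\alpha-2\beta$, and {\em small} otherwise. Big parts are bundles of size at least $\gamma/2$, so their number $\ell$ is at most $2/\gamma$.

List the parts other than $S_1$: first the big ones, then the small bundles in the order of their owners, then the unassigned jobs. The owners of any union of some big parts and a prefix of the small parts form a member of $\T$. Since (iii) fails, no such union of listed parts has its size in $\Lambda=[1/2+\beta-\alpha,\,1/2-\beta]$. This interval has length $\alpha-2\beta$.

The empty prefix of the list is below $\Lambda$, and the whole list is above $\Lambda$. Hence some part, say the $k$-th, takes the prefix from below $\Lambda$ to above it. This part is big, and the first $k$ parts have total size in $(1/2-\beta,1/2+\beta)$. The first $k-1$ parts are less than $2\beta$ below $\Lambda$. Add the small parts to them one by one. The size can neither enter $\Lambda$ nor jump over it, so the small parts have total size less than $2\beta$.

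Consequently the other $\ell-k$ big parts, including $S_1$, have total size in $(1/2-3\beta,1/2+\beta)$. All big parts have size in $(\alpha-2\beta,\alpha]$, so $|\ell-2k|\alpha\le4\beta+2\beta\ell<\gamma$. Thus $\ell=2k$. The total size of any $k$ big parts is within $\beta+2\beta k\le\beta'$ of $1/2$, which gives (ii). \qed
\end{proof}

\section{\cffa: When a few bundles make up half of the jobs}\label{sec:half}

In this section we handle cases (i) and (ii) of Lemma~\ref{lem:profile}. A maximal matching of $\Hc$ either has at least $\gamma^7m$ edges or yields a vertex cover of size at most $2\gamma^7m$. We treat the two outcomes separately.

\subsection{When the conflict graph has a large matching}

\begin{lemma}\label{lem:matching}
Given a matching $M$ of $\Hc$ with $|M|\ge\gamma^7m$, there is a test with running time $\Os(2^{m-\Omega(\gamma^{18}m)})$ that succeeds in cases (i) and (ii).
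\end{lemma}
\begin{proof}
Let $e_M(X)$ count the edges of $M$ inside $X$, and define
\begin{align*}
\X&=\{X: |X|\ge(1/2-\beta')m,\ e_M(X)\le(1/4-\gamma/8)|M|\},\\
\mathcal D&=\{X: e_M(X)\le(1/4-\gamma/16)|M|\}.
\end{align*}
Some union of at most $1/\gamma$ bundles lies in $\X$. In case (i), take $S_1$. In case (ii), take $k$ of the $2k$ bundles at random. The ends of an edge lie in different parts, so both are taken with probability at most $\frac{k-1}{2(2k-1)}\le\frac14-\frac\gamma8$. Hence some choice lies in $\X$.

By Hoeffding's inequality, $|\mathcal D|\le2^me^{-\gamma^2|M|/128}$. The family $\mathcal D$ is closed under subsets, so it can be listed in time $\Os(|\mathcal D|)$, and it contains ${\downarrow}\X$. Adding a job raises $e_M$ by at most one, and $2\beta'm\le\gamma|M|/16$. Thus every superset of a member of $\X$ lies in $\mathcal D$ or has size at least $(1/2+\beta')m$. There are at most $|\mathcal D|+2^me^{-2\beta'^2m}$ such sets. We apply Lemma~\ref{lem:table} to $\X$ and every $T\in\T$. \qed
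\end{proof}

\subsection{When the conflict graph has a small vertex cover}

\begin{lemma}\label{lem:cover}
Given a vertex cover $K$ of $\Hc$ with $|K|\le2\gamma^7m$, there is a test with running time $\Os(2^{m-\Omega(\gamma^{20}m)})$ that succeeds in cases (i) and (ii).
\end{lemma}
\begin{proof}
First use Lemma~\ref{lem:table} to look for a set of size at most $(1/2-\beta)m$ that serves all agents but one, and whose complement is feasible for the remaining agent. This succeeds if $|S_1|\ge(1/2+\beta)m$.

Otherwise there is a partition $\I=A\sqcup D\sqcup C\sqcup B$ with the following properties:
\begin{itemize}
\item $A$ and $B$ are unions of parts, and the set $T_A$ of owners of $A$ is in $\T$;
\item $C$ and $D$ are two bundles, or $C\cup D$ is one bundle;
\item $|C|,|D|\ge\gamma m/2$, and $|A\cup D|$ is within $\beta'm$ of $m/2$.
\end{itemize}
In case (ii), let $A$ consist of $k-1$ of the $2k$ bundles, and let $C,D$ be two further ones. In case (i), if another bundle has size at least $m/4$, call it $C$ and put $D=S_1$ and $A=\emptyset$. If not, list the other bundles in the order of their owners, followed by the unassigned jobs. Some prefix $A$ has size between $m/8$ and $3m/8$, and we split $S_1=D\sqcup C$ so that $|A\cup D|=\lfloor m/2\rfloor$.

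Guess $T_A$ and the owners of $C$ and $D$. This determines the set $T_B$ of owners of $B$. For the bundle $S$ that contains $C$, guess the independent set $S\cap K$, and add to it all jobs outside $K$ that have no neighbour in it. The result $I_C$ is independent and contains $S$. Let $w_C$ equal the utility of the owner of $C$ on $I_C$, and zero elsewhere. Define $I_D,w_D$ likewise, with $I_D=I_C$ if there is a single owner. There are $\Os(|\T|4^{|K|})$ guesses.

Put $\delta=\gamma^3$ and $p=\lceil\delta m\rceil$. For all $X$ with $|X|\le(1-\delta)m/2$ we tabulate
\[
f(X)=\max\{w_D(X\setminus X'):X'\subseteq X\text{ serves }T_A\},\qquad
g(X)=\max\{w_C(X\setminus X'):X'\subseteq X\text{ serves }T_B\},
\]
where $\max\emptyset=-\infty$. The value $f(X)$ is the maximum of the numbers $f(X\setminus\{v\})+w_D(v)$ for $v\in X$, and of $0$ if $X$ serves $T_A$. The same holds for $g$. By Lemma~\ref{lem:table}, the tables take time $\Os(2^me^{-\delta^2m/2})$.

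A {\em trial} picks $Y\subseteq\I$ uniformly at random. It forms the vectors
\[
\bigl(f(Y\setminus C'),\,w_C(C')\bigr)\ \text{ for }C'\in\tbinom Yp,\qquad
\bigl(w_D(D'),\,g(\overline Y\setminus D')\bigr)\ \text{ for }D'\in\tbinom{\overline Y}p,
\]
whenever the required table entry exists. It accepts if the sum of a vector of each kind has both coordinates at least $\eta$. For a single owner, it instead requires the two coordinates to add up to at least $\eta$. By sorting, a trial takes time $\Os(\binom mp)$.

The four numbers in such a sum are the weights of four disjoint sets. These sets avoid two further disjoint sets that serve $T_A$ and $T_B$. After intersecting with $I_C$ and $I_D$, acceptance therefore yields a solution.

Conversely, the trial accepts if $Y=A\cup(D\setminus D')\cup C'$ for some $C'\in\binom Cp$ and $D'\in\binom Dp$. The required entries exist since $\beta'\le\delta/2$. There are at least $\nu=(\gamma m/2p)^{2p}$ such sets $Y$, so $\lceil2^m/\nu\rceil$ trials succeed. As $\binom mp/\nu\le(4ep/\gamma^2m)^p\le2^{-p}$, they take time $\Os(2^{m-p})$. The number of guesses is $2^{o(\delta^2m)}$, and the lemma follows. \qed
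\end{proof}

\section{\cffa: When the jobs split into three sets below one half}\label{sec:three}

In this section we handle case (iii), with $C=S_1$. We guess the owner $c$ of $C$, the owners of $A$ (and thus those of $B$), and the three sizes, which must sum to $m$. Let $\F_1$ consist of the sets of size $|A|$ that serve the owners of $A$, and define $\F_2$ likewise for $B$. By Lemma~\ref{lem:table}, we can list these families, and all independent sets of size at most $|C|$, in time $\Os(2^me^{-2\gamma^{20}m})$.

We use the parameters
\begin{gather*}
b=2\lceil\gamma^{-21}\rceil,\qquad b'=b-\lceil\log(b+1)\rceil,\qquad q=4b+3,\qquad
\Delta=\lceil\gamma^{-22}\rceil,\qquad L=2\Delta+4,\\
d=\lceil26\log(1/\gamma)\rceil,\qquad t_1=\lceil\gamma^{118}m\rceil=\lceil\gamma^{-2}\rceil,\qquad
t_2=\lceil\gamma^{74}m\rceil,\qquad r=b't_1=\Oh(\gamma^{97}m).
\end{gather*}

\subsection{Partition sums with a shared factor}

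A {\em $t$-frame} is a set $W$ of jobs divided into $t$ rows, each consisting of $q$ blocks of $b$ jobs. A set is {\em light} if it meets every block in fewer than $b/2$ jobs. At most $2^{|W|-t}$ subsets of $W$ are light.

\begin{obs}\label{obs:frame}
Let $t\le t_2$ and $|Z|\le\beta m$. For a uniformly random $t$-frame in $\I\setminus Z$, the sets $A,B,C$ are all light with probability at least $1/2$.
\end{obs}
\begin{proof}
The frame has $\Oh(\gamma^{32}m)$ jobs, so it exists. Each of the three sets has density at most $1/2-\beta/2$ in $\I\setminus Z$. By Hoeffding's inequality for sampling without replacement, it contains at least half of a given block with probability at most $e^{-\beta^2b/2}\le e^{-1/\gamma}$. A union bound finishes the proof. \qed
\end{proof}

For functions $f,g,h$ on the subsets of $W$, let
\[
P(f,g,h)=\sum_{X_1\sqcup X_2\sqcup X_3=W}f(X_1)g(X_2)h(X_3).
\]
All our functions take integer values with polynomially many bits. Subset convolution~\cite{bhkk} computes one such sum in time $\Os(2^{|W|})$. The next lemma gains a factor $2^t$.

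\begin{lemma}\label{lem:batch}
Let $W$ be a $t$-frame and $J=2^{b't}$. Given tables of functions $f_{ij},g_{ij},h_i$ supported on light sets, for $i$ in an index set $I$ and $j\in[J]$, we can compute $\sum_{i,j}P(f_{ij},g_{ij},h_i)$ in time
$\Os(|I|J2^{|W|-t}+2^{|W|+bt})$.
\end{lemma}
\begin{proof}
We process $(q+1)^t$ indices $i$ at a time, padding the last batch with zero functions. Within a batch, identify $i$ with $(i_1,\dots,i_t)\in[q+1]^t$. As $\binom b{b/2}\ge2^{b'}$, we can encode the indices $j$ by distinct tuples $(j_1,\dots,j_t)$ of $b/2$-subsets of $[b]$.

Let $W^+$ have $t$ rows of $q+1$ {\em slots}, each slot a copy of $[b]$. For an index $i$, embed $W$ into $W^+$ by placing the blocks of row $\ell$, in order, in the slots of that row other than slot $i_\ell$. For $X\subseteq W$ define three subsets of $W^+$:
\begin{itemize}
\item $X^{i}$ is the image of $X$;
\item $X^{i,j}$ is $X^i$ together with $j_\ell$ in slot $i_\ell$ of every row $\ell$;
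\item $X^{i,\bar j}$ is $X^i$ together with $[b]\setminus j_\ell$ in slot $i_\ell$ of every row $\ell$.
\end{itemize}
Suppose that $X_1,X_2,X_3$ are light and that $X_1^{i',j}$, $X_2^{i'',\bar j'}$ and $X_3^{i}$ partition $W^+$. The third set misses slot $i_\ell$ of row $\ell$. Each of the first two has at most $b/2$ elements there, so both have exactly $b/2$. By lightness, $i'_\ell=i''_\ell=i_\ell$, and then $j_\ell=j'_\ell$. Hence $i'=i''=i$, $j=j'$, and $X_1,X_2,X_3$ partition $W$. The converse is immediate.

Let $f^+(Z)$ be the sum of $f_{ij}(X)$ over all $i,j,X$ with $X^{i,j}=Z$. Define $g^+$ and $h^+$ in the same way from $X^{i,\bar j}$ and $X^i$. We have shown that the partition sum of $f^+,g^+,h^+$ over $W^+$ equals the total for the batch. It takes time $\Os(2^{|W|+bt})$. Since $2^b\le2^{b'}(q+1)/2$, this is $\Os((q+1)^tJ2^{|W|-t})$ for each full batch. Reading all input tables takes time $\Os(|I|J2^{|W|-t})$. \qed
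\end{proof}

Outside the frame we use inclusion--exclusion. Fix $V\subseteq\I\setminus W$. For a family $\F$, a set $Y\subseteq V$ and a light set $X\subseteq W$, let
\[
\zeta_Y[\F](X)=|\{S\in\F:S\cap W=X,\ S\cap V\subseteq Y\}|,
\]
and let $\zeta_Y[\F]$ vanish on other sets. One zeta transform for each light $X$ gives all these values in time $\Os(|\F|+2^{|V|+|W|-t})$. The number of triples of light sets in $\F\times\F'\times\F''$ that partition $W$ and cover $V$ is
\begin{equation}\label{eq:ie}
\sum_{Y\subseteq V}(-1)^{|V\setminus Y|}\,P\bigl(\zeta_Y[\F],\zeta_Y[\F'],\zeta_Y[\F'']\bigr).
\end{equation}

\subsection{When the bundle satisfies a rich linear equation}

Let $w\colon\I\to\mathbb Z$ and $R\subseteq\I$. For $z\in\mathbb Z^R$ write $w(z)=\sum_{v\in R}z_vw(v)$. We call $R$ {\em dissociated} for $w$ if $w(z)\ne0$ for every nonzero $z\in\mathbb Z^R$ with $\|z\|_\infty\le L$.

\begin{lemma}\label{lem:equation}
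Given $w$, an integer $\tau$, and a dissociated set $R$ of size $r$, there is a test with running time $\Os(2^{m-t_1/2})$ that succeeds in case (iii) if $w(C)=\tau$.
\end{lemma}
\begin{proof}
Let $\F_3$ consist of the sets of size $|C|$ and weight $\tau$ that are feasible for $c$. Guess $|A\cap R|$, $|B\cap R|$ and $|C\cap R|$, with sum $r$, and restrict the three families accordingly. The {\em value} of $S\in\F_1$ is $w(S)$, and the {\em value} of $S\in\F_2$ is $w(\I)-\tau-w(S)$. Thus $A$ and $B$ have the same value.

We label the values by the random clustering method of Calinescu, Karloff and Rabani~\cite{ckr}. For a value $x$, let
\[
Q(x)=\{x-w(p):p\in\mathbb Z^R,\ \|p\|_\infty\le\Delta+2\}.
\]
Distinct vectors $p$ give distinct integers because $R$ is dissociated. Order the union of all the sets $Q(x)$ uniformly at random, and let $x-w(p)$ be the first element of $Q(x)$. If $\|p\|_\infty\le\Delta$, give $x$ the label $p\bmod2\in\{0,1\}^R$. Otherwise leave $x$ unlabelled. This takes time $\Os(2^me^{-2\gamma^{20}m}(2\Delta+5)^r)$, which is $\Os(2^{m-t_1})$. A given value is labelled with probability
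\[
\Bigl(\frac{2\Delta+1}{2\Delta+5}\Bigr)^r\ge e^{-2r/\Delta}=2^{-o(t_1)}.
\]

\begin{clm}\label{clm:label}
Let $(X_1,X_2,X_3)\in\F_1\times\F_2\times\F_3$ cover $\I\setminus R$. If the values of $X_1$ and $X_2$ have the same label, then the three sets partition $\I$.
\end{clm}
\begin{proof}
By the size conditions, every job outside $R$ is covered exactly once. For $v\in R$, let $z_v\in\{-1,0,1,2\}$ be the number of the three sets containing $v$, minus one. Then $\sum_vz_v=0$, and the values $x,y$ of $X_1,X_2$ satisfy $x-y=w(z)$.

Let $x-w(p)$ and $y-w(p')$ be the first elements of $Q(x)$ and $Q(y)$. Both values are labelled, so $x-w(p)=y-w(p-z)\in Q(y)$ and $y-w(p')=x-w(p'+z)\in Q(x)$. The two first elements therefore coincide, and $w(p-p'-z)=0$. As $R$ is dissociated, $z=p-p'$. The labels agree, so all entries of $z$ are even, and hence nonnegative. They sum to zero, so $z=0$. \qed
\end{proof}

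Choose a random $t_1$-frame $W$ outside $R$, and put $V=\I\setminus(W\cup R)$. Let $\F_1^j,\F_2^j$ be the subfamilies whose values have label $j$. We compute the sum over $j$ of~\eqref{eq:ie} for $\F_1^j,\F_2^j,\F_3$, and accept if it is positive. This is sound by Claim~\ref{clm:label}.

The third factor does not depend on $j$. So Lemma~\ref{lem:batch} applies with $i=Y$ and $J=2^r$, the sign being absorbed in the first factor. Since $|V|+r+|W|=m$ and $|W|+bt_1=o(m)$, the tables and the sum take time $\Os(2^{m-t_1})$. The triple $(A,B,C)$ is counted if its sets are light and the common value of $A$ and $B$ is labelled. By Observation~\ref{obs:frame}, $2^{o(t_1)}$ repetitions succeed. \qed
\end{proof}

\subsection{When there are few subset sums and many low degrees}

In this subsection and the next we are given a set $K$ with $|K|<r$ such that $\Hc'=\Hc-K$ has maximum degree at most $\Delta$. A vertex of $\Hc'$ is {\em low} if its degree in $\Hc'$ is less than $d$, and {\em high} otherwise.

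\begin{lemma}\label{lem:low}
Suppose that at least $\gamma^3m$ vertices are low. Let $C_K\subseteq K$, $w\colon\I\to\mathbb Z$ and $\tau$ be given, such that $w$ has at most $N$ distinct subset sums and $w(S)=\tau$ implies $\util_c(S)\ge\eta$. There is a test with running time $\Os(N2^{m-t_2})$ that succeeds in case (iii) if $C\cap K=C_K$ and $w(C)=\tau$.
\end{lemma}
\begin{proof}
Greedily choose a set $R$ of $\lceil\gamma^{26}m\rceil$ low vertices whose closed neighbourhoods in $\Hc'$ are pairwise disjoint. This is possible because each choice excludes at most $d(\Delta+1)$ vertices. These neighbourhoods and $K$ together have at most $\beta m$ vertices. Choose a random $t_2$-frame $W$ outside them, and put $V=\I\setminus W$.

List the subset sums of $w$ in time $\Os(N)$. For $p\le|C|$ and a subset sum $\sigma$, let $\F^{p,\sigma}$ consist of the independent sets $S$ with $S\cap K=C_K$, $|S|=p$ and $w(S)=\sigma$. We compute~\eqref{eq:ie} for $\F_1,\F_2,\F^{|C|,\tau}$ and accept if it is positive. The sizes sum to $m$, so every counted triple is a partition and yields a solution. By Observation~\ref{obs:frame}, the test succeeds. It remains to compute the sum quickly.

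For $Y\subseteq V$, call $v\in R$ {\em free} if none of its neighbours in $\Hc'$ is in $Y$. This depends only on $Y\setminus R$. For a uniformly random $Y$ these events are independent, and each has probability at least $2^{-(d-1)}\ge\gamma^{26}$. Call $Y$ {\em good} if at least $b't_2$ vertices are free. As $b't_2\le\gamma^{52}m/2$, the Chernoff bound shows that at most an $e^{-\gamma^{52}m/8}$ fraction of the sets $Y$ are not good. We evaluate their terms one by one, in time $\Os(2^{m-t_2})$.

For a good $Y$, let $F$ consist of its first $b't_2$ free vertices in a fixed order, and let $Y_0=Y\setminus F$. The good sets split into classes $\{Y_0\cup Z:Z\subseteq F\}$ of size $J=2^{b't_2}$. Let $\lambda_Z(p,\sigma)$ count the subsets of $Z$ of size $p$ and weight $\sigma$ that have no neighbour in $C_K$. If $S\cap V\subseteq Y_0\cup Z$, then no vertex of $S\cap F$ has an $\Hc'$-neighbour in $S$. Splitting $S$ into $S\cap F$ and $S\setminus F$ therefore gives
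\[
\zeta_{Y_0\cup Z}[\F^{|C|,\tau}]=\sum_{p,\sigma}\lambda_Z(|C|-p,\tau-\sigma)\,\zeta_{Y_0}[\F^{p,\sigma}].
\]
The numbers $\lambda_Z$, for all $Z\subseteq R$, take time $\Os(N3^{|R|})$. All tables $\zeta$ take time $\Os(N2^{m-t_2})$.

Now apply Lemma~\ref{lem:batch} with $i=(Y_0,p,\sigma)$, $j=Z$ and $h_i=\zeta_{Y_0}[\F^{p,\sigma}]$. The sign and the scalar $\lambda_Z(|C|-p,\tau-\sigma)$ are absorbed in $f_{ij}$. We have $|I|J\le(m+1)N2^{|V|}$ and $|W|+bt_2=o(m)$. Hence the good terms also take time $\Os(N2^{m-t_2})$. \qed
\end{proof}

\subsection{When almost all degrees are high}

\begin{lemma}\label{lem:high}
Suppose that fewer than $\gamma^3m$ vertices are low. There is a test with running time $\Os(2^{m-\Omega(\gamma^{48}m)})$ that succeeds if some bundle $C$ has size at least $\gamma m$.
\end{lemma}
\begin{proof}
Let every high vertex mark $d$ of its edges in $\Hc'$. Let $G$ be the graph of marked edges on $\I$, and let $E$ be their number. Then $dm/4\le E\le dm$, and $G$ has maximum degree at most $\Delta$. High vertices have degree at least $d$ in $G$, and the degrees of all other vertices sum to at most $d\gamma^3m\le4\gamma^3E$. From now on all degrees and edges refer to $G$.

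Let $\vol(X)$ be the sum of the degrees in $X$, and let $\cut(X)$ count the edges between $X$ and $\overline X$. Put $\epsilon=\gamma^2/1000$ and
\[
\X=\bigl\{X:\cut(X)-E/2\ge\tfrac25|\vol(X)-E|+\epsilon E\bigr\}.
\]
This family is closed under complementation. We show that it is small and that it contains a union of parts.

\begin{clm}\label{clm:few}
The family ${\downarrow}\X$ has size at most $2^{m-\Omega(\gamma^{48}m)}$, and $\X$ can be listed in time $\Os(2^{m-\Omega(\gamma^{48}m)})$.
\end{clm}
\begin{proof}
Let $h_Y(v)$ be the number of neighbours of $v$ in $Y$ minus the number in $\overline Y$. Define
\[
\skw(Y)=\sum_{v\in\I}\max\{0,h_Y(v)-\tfrac25\deg v\},\qquad
\Psi(Y)=\cut(Y)-E/2+\tfrac25(\vol(Y)-E)+\skw(Y).
\]
For $X\subseteq Y$, the difference $\cut(X)-\cut(Y)$ equals $\sum_{v\in Y\setminus X}h_Y(v)$ minus twice the number of edges inside $Y\setminus X$. Hence
\[
\cut(X)\le\cut(Y)+\tfrac25(\vol(Y)-\vol(X))+\skw(Y).
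\]
It follows that $\Psi(Y)\ge\epsilon E$ for every superset $Y$ of a member of $\X$. These supersets are exactly the complements of the members of ${\downarrow}\X$.

Let $Y$ be uniformly random. For a high vertex $v$, Hoeffding's inequality gives $\Pr[h_Y(v)>\frac25\deg v]\le e^{-2d/25}\le\gamma^3$. Therefore $\mathbb E\,\Psi(Y)=\mathbb E\,\skw(Y)\le6\gamma^3E\le\epsilon E/4$. Changing the membership of one job changes $\Psi$ by at most $4\Delta$. The bounded differences inequality~\cite{mcdiarmid} gives
\[
\Pr[\Psi(Y)\ge\epsilon E/2]\le\exp\Bigl(-\frac{2(\epsilon E/4)^2}{16\Delta^2m}\Bigr)=e^{-\Omega(\gamma^{48}m)}.
\]
This proves the size bound.

To list $\X$, fix a set $Z$ of $\lfloor\epsilon E/(16\Delta)\rfloor=\Omega(\gamma^{24}m)$ jobs. Changes inside $Z$ alter $\Psi$ by at most $\epsilon E/4$. Go through all $Y_0\subseteq\I\setminus Z$, and examine the extensions of $Y_0$ by subsets of $Z$ only if $\Psi(Y_0)\ge3\epsilon E/4$. Every member of $\X$ is examined, and every examined set has $\Psi\ge\epsilon E/2$. \qed
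\end{proof}

Place every part independently and uniformly in one of $\lceil\gamma^{-3}\rceil$ {\em groups}. We identify a group with the union of its parts.

\begin{clm}\label{clm:cut}
With probability at least $1/2$, some union of groups lies in $\X$.
\end{clm}
\begin{proof}
Parts are independent sets. By Markov's inequality, with probability at least $1/2$ the number $E_0$ of edges inside groups is at most $2\gamma^3E$. Assume this.

The bundle $C$ has at least $\gamma m/2$ high vertices, so it is incident with at least $\gamma E/2$ edges. Its group $Q$ thus has $\cut(Q)\ge\gamma E/3$. Put $Q$ on one side, and put every other group independently on the opposite side with probability $1/2+\gamma/12$. The expected number of cut edges is
\[
\cut(Q)\Bigl(\frac12+\frac\gamma{12}\Bigr)+(E-E_0-\cut(Q))\Bigl(\frac12-\frac{\gamma^2}{72}\Bigr)
\ge\frac E2-\frac{E_0}2+\frac{\gamma^2E}{72}.
\]
Let $X$ maximize $\cut(X)$ among unions of groups. Then $\sigma:=\cut(X)-E/2\ge\gamma^2E/100$.

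By maximality, every group in $X$ has at most as many edges to the other groups in $X$ as to $\overline X$. Summing over these groups gives $\vol(X)\le2\cut(X)+2E_0$. The same holds for $\overline X$, so $|\vol(X)-E|\le2\sigma+2E_0$. Hence $\sigma-\frac25|\vol(X)-E|\ge\sigma/5-E_0\ge\epsilon E$. \qed
\end{proof}

The test places the agents in random groups; the groups of the unassigned jobs matter only in the analysis. It applies Lemma~\ref{lem:table} to $\X$ and each of the $2^{\lceil\gamma^{-3}\rceil}$ unions $T$ of groups of agents. It succeeds by Claim~\ref{clm:cut}. The running time follows from Claim~\ref{clm:few}, since $\gamma^{-3}=o(\gamma^{48}m)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We run the test of Lemma~\ref{lem:small}, and that of Lemma~\ref{lem:matching} or Lemma~\ref{lem:cover}. By Lemma~\ref{lem:profile}, it remains to give a test for case (iii). The guesses at the start of this section cost a factor $\Os(|\T|)=\Os(2^{o(t_1)})$.

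\smallskip\noindent{\bf Reducing the degrees.}
We use the branching of Kleitman and Winston~\cite{kw}. Maintain a set $K$, initially empty, and a guess $C_K$ for $C\cap K$. While $|K|<r$ and $\Hc-K$ has a vertex of degree greater than $\Delta$, take the first such vertex $v$ and branch:
\begin{itemize}
\item if $v\notin C$, add $v$ to $K$;
\item if $v\in C$, add $v$ to $C_K$, and add $v$ and its first $\Delta$ neighbours in $\Hc-K$ to $K$.
\end{itemize}
A branch has at most $r$ steps, of which at most $r/\Delta+1$ are of the second kind. So there are at most $(r+1)^{r/\Delta+1}=2^{o(t_1)}$ leaves. As $C$ is independent, one leaf has $C_K=C\cap K$.

At a leaf with $|K|\ge r$, choose $R=\{v_1,\dots,v_r\}\subseteq K$. Put $w(v_i)=(L+1)^i$, and $w=0$ elsewhere. Then $R$ is dissociated, and we apply Lemma~\ref{lem:equation} with $\tau=w(C_K)$.

At every other leaf, $\Hc-K$ has maximum degree at most $\Delta$. If fewer than $\gamma^3m$ vertices are low, we apply Lemma~\ref{lem:high}. Otherwise we continue as follows.

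\smallskip\noindent{\bf From a threshold to an equation.}
We round the utilities, as in~\cite{nlz}. Guess the power of two $\rho\ge1$ with $\rho\le\util_c(C)-\eta+1<2\rho$, and let $w(v)=\lfloor m\util_c(v)/\rho\rfloor$. Then
\[
m(\eta-1)/\rho<w(C)<m(\eta-1)/\rho+2m.
\]
Guess $\tau=w(C)$ in this range. The number of pairs $(\rho,\tau)$ is polynomial in the input size. For each of them, $w(S)=\tau$ implies $\util_c(S)\ge\rho\tau/m>\eta-1$, and so $\util_c(S)\ge\eta$.

\smallskip\noindent{\bf Many or few subset sums.}
Grow a dissociated set $R$ for $w$ greedily, stopping at size $r$. This takes time $\Os((2L+1)^r)=\Os(2^{o(m)})$. If $|R|=r$, we apply Lemma~\ref{lem:equation}.

Otherwise $R$ is maximal. Then for every job $v$ there are $k_v\in[L]$ and $z\in\mathbb Z^R$ with $\|z\|_\infty\le L$ and $k_vw(v)=w(z)$. For a fixed $k$, the jobs with $k_v=k$ therefore have at most $(2Lm+1)^r$ distinct subset sums. So $w$ has at most
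\[
N=(2Lm+1)^{Lr}=2^{\Oh(\gamma^{75}m\log m)}=2^{o(t_2)}
\]
distinct subset sums, and we apply Lemma~\ref{lem:low}.

\smallskip\noindent{\bf Correctness and running time.}
No test accepts a no-instance, whatever the guesses. In case (iii), the test run for the correct guesses succeeds. There are $\Os(2^{o(t_1)})$ calls, each taking time $\Os(2^{m-t_1/2})$, and $t_1\ge\gamma^{-2}$. The total time is thus within the bound $\Os(2^{m-\Omega(1/\gamma)})$ of Lemma~\ref{lem:small}, where $1/\gamma=m^{1/120}$. A constant number of repetitions raises the acceptance probability to $2/3$. \qed

\begin{corollary}
A conflict free allocation that maximizes the minimum utility can be found with probability at least $2/3$ in time $\Os(2^{m-\Omega(m^{1/120})})$.
\end{corollary}
\begin{proof}
Reduce the error by repetition, and find the largest attainable $\eta$ by binary search. If it is $0$, return empty bundles. Otherwise go through the pairs $(a,v)$, and set $\util_a(v)=0$ whenever the instance remains a yes-instance. Every solution of the final instance gives $v$ to $a$ whenever $\util_a(v)>0$. Hence the sets $\{v:\util_a(v)>0\}$ form a solution. \qed
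\end{proof}

\section{\cffa: Parameterized by ${\sf \#agents}$ and ${\sf bundleSize}$}

In this section we prove Theorem~\ref{thm:fpt}. The reduction is colour coding~\cite{ayz}, as in~\cite{gjs}, but with more colours. Subexponential parameterized algorithms for packing explicitly listed sets are already known; see~\cite{gaspers,kundu}.

\begin{proof}[of Theorem~\ref{thm:fpt}]
Assume $\varepsilon\le1$ and put $\kappa=\lceil4s/\varepsilon\rceil$. Colour the jobs independently and uniformly with $\kappa ns$ colours. The at most $ns$ jobs of a fixed solution receive distinct colours with probability at least $(1-1/\kappa)^{ns}\ge2^{-\varepsilon n/2}$.

Build a set family whose elements are the agents and the colours. It contains every singleton colour. For an agent $a$ and a set $Z$ of at most $s$ colours, it contains $\{a\}\cup Z$ if the jobs with colours in $Z$ include a set of size at most $s$ that is feasible for $a$. As $\mathcal G$ is hereditary, this is an instance of $\mathcal G$-{\sc Sb-MWIS}. For fixed $s$ and $\varepsilon$ there are $n^{\Oh(1)}=2^{o(n)}$ such instances, each solved in polynomial time with an exponent that depends only on $\mathcal G$.

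A partition of the elements gives disjoint feasible bundles, and a solution with distinct colours gives a partition. There are $\Oh(n)$ elements and the sets have size at most $s+1$, so Proposition~\ref{prop:cmz} decides the question in time $2^{o(n)}$. We repeat $\Oh(2^{\varepsilon n/2})$ times. \qed
\end{proof}

\section{Outlook}

We have shown that, with randomization, the $\Os(2^m)$ bound for \cffa can be improved by a factor $2^{\Omega(m^{1/120})}$ for any number of agents, any conflict graph and any additive utilities. Three questions remain open: (i) whether time $\Os((2-\varepsilon)^m)$ is possible for an absolute $\varepsilon>0$; (ii) how far the exponent $1/120$ can be raised; and (iii) whether the same saving can be obtained deterministically.

\end{document}
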